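# Hoffman-Type Estimates for Nonconvex Eigenvalue Constraints on Moment Maps and Sums of Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Hoffman's error bound to linear inequalities between the eigenvalues of the moment map of a finite-dimensional unitary representation of a compact connected Lie group. Whenever such a system is solvable, the squared distance to its solution set is at most a constant times the residual. No constraint qualification is needed, and the constant is independent of the right-hand side. It is a polyhedral Hoffman constant of the weights and roots, multiplied by a factor logarithmic in the number of weights. For Horn's problem on the sum of a fixed number of Hermitian $n\times n$ matrices with bounded spectra, with the Frobenius distance and the $\ell_1$ eigenvalue residual, the constant is $O(n\log n)$ on the whole Horn cone, boundary included. This is optimal up to the logarithm for three or more summands. For real symmetric matrices we obtain $O(n^2\log n)$.

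**Key words:** Hoffman-type estimates; Eigenvalue inequality constraints; Moment maps; Horn's problem; Quantum marginals

## 1. Introduction and preliminary results

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron $\{x: Ax\le b\}$ by a multiple of the constraint violation. It requires no regularity assumption, and one constant serves for every $b$. Azé and Hiriart-Urruty [1] looked for counterparts in eigenvalue optimization. They found the best constants for two convex spectral constraints, among them an upper bound on the sum $f_m$ of the $m$ largest eigenvalues, and they treated semidefinite inequalities under qualification conditions.

Both features of Hoffman's theorem are easily lost. Without qualification conditions, the Hölder exponent of a semidefinite system can be exponentially small [19]. The quadratic system $x^2=t^4$, $xy=t$ is solvable for every $t>0$, but its solutions go to infinity as $t\to0$, while the residual of the origin goes to zero.

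We show that both features survive, with exponent $1/2$, in a large class of nonconvex eigenvalue constraints. It includes arbitrary linear inequalities between the eigenvalues of $X$, $Y$ and $X+Y$, or between those of the marginals of a complex tensor.

We begin with the notation. A compact connected Lie group $K$ acts unitarily on a finite-dimensional complex space $V\ne\{0\}$. We write $\langle\cdot,\cdot\rangle$ for the real part of the Hermitian product, and $\|\cdot\|$ and $d$ for the associated norm and distance. The space $\mathfrak p=i\,\mathrm{Lie}(K)$ acts on $V$ by Hermitian operators. It carries a $K$-invariant inner product, also written $\langle\cdot,\cdot\rangle$. The *moment map* $\mu:V\to\mathfrak p$ is defined by
$$\langle\mu(v),E\rangle=\langle v,Ev\rangle\quad\text{for all }E\in\mathfrak p .$$
Let $\mathfrak a\subset\mathfrak p$ be a maximal abelian subspace, and $\mathfrak a_+$ a closed Weyl chamber. The $K$-orbit of $E\in\mathfrak p$ meets $\mathfrak a_+$ in exactly one point $\lambda(E)$. We put
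$$\Lambda(v)=\lambda(\mu(v)),\qquad \Delta=\Lambda(V).$$
Residuals are measured in an arbitrary $K$-invariant norm $|\cdot|$ on $\mathfrak p$. Its dual norm is $|\cdot|_*$, with distance $d_*$.

The main example is $K=U(n_1)\times\dots\times U(n_k)$. Then $\mathfrak p$ consists of tuples of Hermitian matrices, $\mathfrak a$ consists of the diagonal tuples, and $\lambda$ lists the eigenvalues of each matrix in nonincreasing order.

The *weights* are the vectors $\omega\in\mathfrak a$ for which some $v\neq0$ satisfies $\xi v=\langle\omega,\xi\rangle v$ for all $\xi\in\mathfrak a$. Let $\nu$ be the number of distinct weights. Let $\Omega\subset\mathfrak a$ consist of the weights, their negatives, and the roots of $K$.

For a nonempty polyhedron $Q\subset\mathfrak a_+$, let $H(Q)$ be the least $H\ge0$ such that
$$d_*\big(\xi,\{\zeta\in\mathcal N:\langle\omega,\zeta\rangle\le\beta_\omega\text{ for all }\omega\in\Omega\}\big)\le H\max_{\omega\in\Omega}\,(\langle\omega,\xi\rangle-\beta_\omega)^+ \tag{1}$$
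for every normal cone $\mathcal N\subset\mathfrak a$ of $Q$, every $\xi\in\mathcal N$ and every $\beta\ge0$. This is a polyhedral Hoffman constant relative to a reference cone, in the sense of [16], and it is finite by Hoffman's theorem. When $Q$ is a single point we have $\mathcal N=\mathfrak a$, so $H(Q)$ is a number $H_0$ that does not depend on the point.

**THEOREM 1.1.** *Let $Q\subset\mathfrak a_+$ be a polyhedron such that $\mathscr F_Q=\{v\in V:\Lambda(v)\in Q\}$ is nonempty. Then*
$$d(v,\mathscr F_Q)^2\le(1000+20\log\nu)\,H(Q)\,\min_{p\in Q}|\Lambda(v)-p|\quad\text{for all }v\in V. \tag{2}$$

**COROLLARY 1.1.** *For every linear map $A:\mathfrak a\to\mathbb R^m$ there is a constant $c$ such that, whenever $\mathscr F_b=\{v:A\Lambda(v)\le b\}$ is nonempty,*
$$d(v,\mathscr F_b)^2\le c\,\|(A\Lambda(v)-b)^+\|\quad\text{for all }v\in V .$$

*Proof.* Put $Q_b=\{p\in\mathfrak a_+:Ap\le b\}$. The normal cones of these polyhedra belong to a finite list independent of $b$, so $H(Q_b)$ is bounded. Hoffman's theorem bounds the last factor in (2) by a fixed multiple of $\|(A\Lambda(v)-b)^+\|$. □

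When $K$ is a torus, $\Lambda(v)$ is linear in the numbers $|v_i|^2$ in a suitable orthonormal basis. Corollary 1.1 then follows from Hoffman's theorem and the inequality $(\sqrt x-\sqrt y)^2\le|x-y|$. Theorem 1.1 says that a polyhedral constant still governs the estimate when the operators do not commute.

The closest earlier results are the following.

- The set $\Delta$ is a polyhedral cone, and $\Lambda$ is an open map onto it; see Sjamaar [18] and Knop [12]. Openness is the qualitative statement underlying (2).
- The weight margin of Bürgisser et al. [3] is a related combinatorial parameter. It controls an optimality gap along an orbit, rather than the distance to a solution.
- Square-root estimates are known for particular right-hand sides, such as Henrici's bound on the distance to normal matrices [10] and the bounds for the Paulsen problem [14, 9]. The complex Paulsen problem has recently been solved with the optimal order [21]. In these special cases, [10] and [21] give better constants than (2).
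- For matrices with prescribed spectrum and diagonal, Chen and Li [4] proved a local square-root estimate at each matrix; see also Tam [20].

To our knowledge, no estimate with exponent $1/2$ that is uniform in the right-hand side was known for a general representation, or even for Horn's problem.

The general estimate in [1] comes from Ekeland's principle [5] and a lower bound on the slope of the residual. Here the residual has critical points that are not solutions, so second-order information is needed. We obtain it from a smooth invariant penalty, constructed by the regularization of Lasry and Lions [15].

**LEMMA 1.1.** *Let $S\subset V$ be a $K$-orbit, and let $\psi(v)=\sup_{y\in V}\{d(y,S)^2-2\|y-v\|^2\}$. Then $\psi$ is $K$-invariant, it has a $4$-Lipschitz gradient, and*
$$d(v,S)^2\le\psi(v)\le2d(v,S)^2,\qquad\|\nabla\psi(v)\|^2\le8\psi(v),$$
$$\|E\,\nabla\psi(v)\|\le4\|Ev\|\quad\text{for all }E\in\mathfrak p . \tag{3}$$

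*Proof.* Invariance is clear. The choice $y=v$ gives the lower bound, and the inequality $(a+t)^2-2t^2\le2a^2$ gives the upper one.

The function $g(y)=\|y\|^2-d(y,S)^2$ is convex, being a supremum of affine functions, and
$$\psi(v)=2\|v\|^2-\min_y\{g(y)+\|y-2v\|^2\}.$$
Hence $\nabla\psi(v)=2(2J-I)(2v)$, where $J$ is the proximal map of $g/2$. The map $2J-I$ is nonexpansive, so $\nabla\psi$ is $4$-Lipschitz. It follows that
$$0\le\psi\big(v-\tfrac14\nabla\psi(v)\big)\le\psi(v)-\tfrac18\|\nabla\psi(v)\|^2 .$$
Finally, invariance gives $\|(e^{itE}-I)\nabla\psi(v)\|\le4\|(e^{itE}-I)v\|$. Dividing by $t$ and letting $t\downarrow0$ yields (3). □

From now on,
$$\kappa=200+4\log\nu .$$
The next lemma removes part of the spectrum of a vector while changing each $Ev$ by a small *relative* amount. This matters because the nonzero singular values of $E\mapsto Ev$ may be arbitrarily small.

**LEMMA 1.2.** *Let $\varepsilon>0$ and $\gamma=\kappa\varepsilon$. Suppose that $\xi\in\mathfrak a$ and $v\in V$ satisfy $\|E\xi v\|\le\varepsilon\|Ev\|$ for all $E\in\mathfrak p$. Then there is a function $F:\mathbb R\to\mathbb R$, vanishing at all eigenvalues of $\xi$ on $V$ that are less than $-\gamma$, such that $u=F(\xi)v$ satisfies*
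$$\|E(v-u)\|\le\tfrac14\|Ev\|\quad\text{for all }E\in\mathfrak p . \tag{4}$$

*Proof.* Put $v_t=e^{it\xi}v$. The hypothesis, applied to $e^{-it\xi}Ee^{it\xi}\in\mathfrak p$, gives $\|E\xi v_t\|\le\varepsilon\|Ev_t\|$. By Gronwall's inequality,
$$\|E\xi v_t\|\le\varepsilon e^{\varepsilon|t|}\|Ev\|\quad\text{for all }t\in\mathbb R. \tag{5}$$

Let $x_1,\dots,x_m$ be the distinct eigenvalues less than $-\gamma$, so that $m\le\nu$. Set
$$B(z)=\prod_{j=1}^m\tanh\frac{\pi(z-x_j)}{8\varepsilon},\qquad F(z)=\frac{B(z)}{B(0)},\qquad g(z)=\frac{1-F(z)}z .$$
These functions are holomorphic for $|\mathrm{Im}\,z|<4\varepsilon$.

If $|\mathrm{Im}\,s|\le\pi/4$, then $|\tanh s|\le1$ and $|1-\tanh s|\le2e^{-2\mathrm{Re}\,s}$. On the strip $|\mathrm{Im}\,z|\le2\varepsilon$ we therefore have $|B|\le1$, and
$$|1-B(z)|\le\eta:=2\nu e^{-\pi\kappa/8}\le2e^{-78}\nu^{-1/2}\quad\text{when }\mathrm{Re}\,z\ge-\gamma/2 .$$
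Thus $|1-F|\le3$ on the strip, and $|1-F|\le3\eta$ on its part where $\mathrm{Re}\,z\ge-\gamma/2$. Consequently
$$\int_{\mathbb R}|g(x\pm2i\varepsilon)|^2dx\le\frac{18}\gamma+\frac{9\pi\eta^2}{2\varepsilon}\le\frac{19}\gamma .$$

By the Paley–Wiener theorem for a strip and Plancherel's identity, $g(x)=\int f(t)e^{itx}dt$ for real $x$, where
$$\int|f(t)|^2e^{4\varepsilon|t|}dt\le\frac{19}{\pi\gamma}\le\frac7\gamma .$$
The Cauchy–Schwarz inequality gives $\int|f(t)|e^{\varepsilon|t|}dt\le\sqrt{7/(\gamma\varepsilon)}$. Now $v-u=g(\xi)\xi v=\int f(t)\,\xi v_t\,dt$. By (5), $\|E(v-u)\|\le\sqrt{7/\kappa}\,\|Ev\|$, which implies (4). □

Let $G$ be the complexification of $K$, and $\mathfrak g=\mathfrak p+i\mathfrak p$ its Lie algebra. Let $Z\mapsto Z^*$ be the antilinear involution of $\mathfrak g$ that fixes $\mathfrak p$. With $\mathfrak g_\alpha$ denoting the root spaces, we have the orthogonal decomposition
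$$\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha,\qquad\mathfrak p_\alpha=\{Z+Z^*:Z\in\mathfrak g_\alpha\}.$$
Put $\mathfrak n=\bigoplus_{\alpha>0}\mathfrak g_{-\alpha}$. For $U(n)$, this is the space of strictly lower triangular matrices.

Our last lemma is a known way of producing linear inequalities valid on $\Delta$; see Berenstein and Sjamaar [2], Ressayre [17], and Vergne and Walter [22]. We include a proof.

**LEMMA 1.3.** *Let $\zeta\in\mathfrak a$, and let $V_\zeta$ be the sum of the eigenspaces of $\zeta$ on $V$ with nonnegative eigenvalues. If $\mathfrak nu+V_\zeta=V$ for some $u\in V_\zeta$, then $\langle\zeta,p\rangle\ge0$ for all $p\in\Delta$.*

*Proof.* Let $P\subset G$ be the parabolic subgroup whose Lie algebra is the sum of the eigenspaces of $\mathrm{ad}\,\zeta$ with nonnegative eigenvalues. It preserves $V_\zeta$, we have $G=KP$, and $K\cap P$ fixes $\zeta$. For $g\in kP$ with $k\in K$, put $\zeta_g=\mathrm{Ad}(k)\zeta$. Then
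$$\langle\mu(y),\zeta_g\rangle\ge0\quad\text{for all }y\in gV_\zeta=kV_\zeta . \tag{6}$$

For $E\in\mathfrak p$, the function $t\mapsto\langle E,\zeta_{e^{tE}g}\rangle$ is nondecreasing. After conjugating by $K$, it suffices to check the derivative at $t=0$ and $g=1$. Write $E=E_0+\sum(Z_\alpha+Z_\alpha^*)$, where $[E_0,\zeta]=0$, $Z_\alpha\in\mathfrak g_\alpha$, and the sum runs over the roots with $\langle\alpha,\zeta\rangle<0$. Modulo $\mathrm{Lie}(P)$, the element $E$ equals $Y=\sum(Z_\alpha-Z_\alpha^*)\in\mathrm{Lie}(K)$. The derivative is therefore
$$\langle E,[Y,\zeta]\rangle=\sum|\langle\alpha,\zeta\rangle|\,\|Z_\alpha+Z_\alpha^*\|^2\ge0 .$$

If $p$ is interior to $\mathfrak a_+$ and $g\in\exp\mathfrak n$, then $e^{tp}ge^{-tp}\to1$ as $t\to+\infty$. Since $e^{-tp}\in P$, the monotonicity just proved gives
$$\langle p,\zeta_g\rangle\le\langle p,\zeta\rangle . \tag{7}$$
By continuity, (7) holds for all $p\in\mathfrak a_+$.

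The complex polynomial map $(Z,y)\mapsto e^Zy$ from $\mathfrak n\times V_\zeta$ to $V$ has a surjective differential at $(0,u)$. Its image thus contains a nonempty Zariski open set and is dense.

Given $p\in\Delta$, choose $y$ with $\mu(y)=p$. Then choose $y_j\to y$ with $y_j\in g_jV_\zeta$ and $g_j\in\exp\mathfrak n$. By (6) and (7),
$$\langle p,\zeta\rangle\ge\langle p-\mu(y_j),\zeta_{g_j}\rangle .$$
The right side tends to $0$ because the $\zeta_{g_j}$ are bounded. □

## 2. Hoffman-type estimates for the eigenvalues of a moment map

It suffices to prove Theorem 1.1 when $|\cdot|$ is differentiable away from $0$. Indeed, take the $2m$-th root of the mean of $\langle E,\xi\rangle^{2m}$ over the dual unit ball. This is a differentiable invariant norm whose ratio to $|E|$ tends uniformly to $1$ as $m\to\infty$, and the right side of (2) passes to the limit.

We assume this differentiability, fix $Q$ with $\mathscr F_Q\neq\emptyset$, and put
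$$R(v)=\min\{|\mu(v)-p|:p\in\mathrm{Ad}(K)Q\}.$$
The function $R$ is continuous and $K$-invariant, its zero set is $\mathscr F_Q$, and $R(v)\le\min_{p\in Q}|\Lambda(v)-p|$.

### 2.1. A DESCENT STEP

**PROPOSITION 2.1.** *Let $H>H(Q)$. For every $v_0\in V$ there is $v\in V$ such that*
$$R(v)\le\tfrac1{100}R(v_0),\qquad d(v,Kv_0)^2\le4\kappa H\,R(v_0).$$

*Proof.* Set $\gamma=1/(2H)$ and $\varepsilon=\gamma/\kappa$. Let $\psi$ be the function of Lemma 1.1 for $S=Kv_0$. Choose $(v,p)$ minimizing the coercive function
$$|\mu(v)-p|+\frac\varepsilon2\,\psi(v)\quad\text{over }V\times\mathrm{Ad}(K)Q . \tag{8}$$
Then $|\mu(v)-p|=R(v)$. Comparison with $v_0$ gives $\frac\varepsilon2\psi(v)\le R(v_0)$, which proves the distance bound. It remains to bound $R(v)$, which we may assume positive.

*Step 1: first-order conditions.* Let $\xi$ be the gradient of $|\cdot|$ at $\mu(v)-p$, so that $\langle\xi,\mu(v)-p\rangle=R(v)$. Varying $p$ in its orbit gives $[\xi,p]=0$.

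Problem (8) is $K$-invariant. We may therefore conjugate so that $\xi$ and $p$ lie in $\mathfrak a$, and then apply the Weyl group so that $p+t\xi\in\mathfrak a_+$ for all small $t\ge0$. Thus $p\in Q$ and, for every root $\alpha>0$,
$$\langle\alpha,\xi\rangle<0\ \Longrightarrow\ \langle\alpha,p\rangle>0 . \tag{9}$$
Varying $p$ in $Q$ shows that $\xi$ belongs to the normal cone $\mathcal N$ of $Q$ at $p$. Varying $v$ gives $\xi v=-\frac\varepsilon4\nabla\psi(v)$. By Lemma 1.1,
$$\|\xi v\|^2\le\varepsilon R(v_0),\qquad\|E\xi v\|\le\varepsilon\|Ev\|\quad\text{for all }E\in\mathfrak p . \tag{10}$$

*Step 2: a second-order condition.* Define the real subspaces
$$\mathfrak q=\mathfrak a\oplus\bigoplus_{\alpha>0,\ \langle\alpha,\xi\rangle\ge0}\mathfrak p_\alpha,\qquad W=(\mathfrak qv)^\perp\subset V .$$
We claim that
$$\langle z,\xi z\rangle\ge-\varepsilon\|z\|^2\quad\text{for all }z\in W. \tag{11}$$

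For $z\in W$, write $\mu(v+tz)=\mu(v)+t\dot\mu+t^2\mu(z)$. Since $\langle\dot\mu,E\rangle=2\langle z,Ev\rangle$, we have $\dot\mu\perp\mathfrak q$. Hence $\dot\mu=\sum(Z_\alpha+Z_\alpha^*)$ with $Z_\alpha\in\mathfrak g_\alpha$, the sum running over the positive roots with $\langle\alpha,\xi\rangle<0$. By (9) we may put
$$Y=\sum\frac{Z_\alpha^*-Z_\alpha}{\langle\alpha,p\rangle}\in\mathrm{Lie}(K),\qquad p_t=\mathrm{Ad}(e^{tY})p .$$
Then $[Y,p]=\dot\mu$, so
$$\mu(v+tz)-p_t=\mu(v)-p+t^2\big(\mu(z)-\tfrac12[Y,[Y,p]]\big)+O(t^3).$$
Moreover,
$$-\langle\xi,[Y,[Y,p]]\rangle=\langle[Y,\xi],[Y,p]\rangle=\sum\frac{\langle\alpha,\xi\rangle}{\langle\alpha,p\rangle}\|Z_\alpha+Z_\alpha^*\|^2\le0 .$$
Thus $|\mu(v+tz)-p_t|\le R(v)+t^2\langle z,\xi z\rangle+o(t^2)$.

The gradient $\nabla\psi(v)$ is a multiple of $\xi v$, so it is orthogonal to $z$. Hence $\psi(v+tz)\le\psi(v)+2t^2\|z\|^2$. Minimality in (8) now gives (11).

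*Step 3: replacing $\xi$ by a bounded function of $\xi$.* Put
$$\chi(x)=\int_\gamma^\infty\frac{s^2x}{(s^2+x^2)^2}\,ds .$$
This function is odd and nondecreasing, with $|\chi|\le\pi/4$ and $\chi(\gamma)=\pi/8+1/4$. We claim that
$$\langle z,\chi(\xi)z\rangle\ge-\frac3\kappa\|z\|^2\quad\text{for all }z\in W. \tag{12}$$

Let $\Pi$ be the real orthogonal projection onto $W$. Consider the skew-adjoint real-linear operators
$$T=i\xi,\qquad T'=\Pi T\Pi+(I-\Pi)T(I-\Pi).$$
For $E\in\mathfrak q$ we have $TEv=[i\xi,E]v+iE\xi v$, and $[i\xi,E]\in\mathfrak q$. So (10) gives $\|\Pi T(I-\Pi)\|\le\varepsilon$, and hence $\|T-T'\|\le\varepsilon$, in operator norm.

Let $z\in W$ be a unit vector and let $s\ge\gamma$. Set
$$z_s=\tfrac12\big[(s+T')^{-1}+(s-T')^{-1}\big]z ,$$
$$y_s=\tfrac12\big[(s+T)^{-1}+(s-T)^{-1}\big]z=s(s^2+\xi^2)^{-1}z .$$
Then $z_s\in W$ and $\|z_s\|\le1/s$. Also,
$$(s\pm T')^{-1}z=(s\pm T)^{-1}(z+e_\pm)\quad\text{with }\|e_\pm\|\le\varepsilon/s .$$
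Let $D=(\xi^2)^{1/4}$, as an operator on $V$. The operators $D(s\pm T)^{-1}$ have norm at most $(2s)^{-1/2}$. Therefore
$$\|Dy_s\|\le(2s)^{-1/2},\qquad\|D(z_s-y_s)\|\le(2s)^{-1/2}\varepsilon/s .$$
Applying (11) to $z_s$, we find
$$\langle y_s,\xi y_s\rangle\ge\langle z_s,\xi z_s\rangle-\frac1{2s}\Big(\frac{2\varepsilon}s+\frac{\varepsilon^2}{s^2}\Big)\ge-\frac{3\varepsilon}{s^2}.$$
Integration over $s\ge\gamma$ proves (12).

*Step 4: rounding the multiplier by Hoffman's theorem.* For $\omega\in\Omega$, let $\beta_\omega=\langle\omega,\xi\rangle$ if this number exceeds $\gamma$, and let $\beta_\omega=0$ otherwise. The vector $\xi$ violates the inequalities in (1) by at most $\gamma$. So there is $\zeta\in\mathcal N$ with
$$|\xi-\zeta|_*\le\tfrac12,\qquad\langle\omega,\zeta\rangle\le\beta_\omega\le\frac{\langle\omega,\xi\rangle^2}\gamma\quad\text{for all }\omega\in\Omega. \tag{13}$$
Since $\Omega=-\Omega$, it follows that for $\omega\in\Omega$,
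$$\langle\omega,\xi\rangle\ge-\gamma\ \Longrightarrow\ \langle\omega,\zeta\rangle\ge0 . \tag{14}$$

*Step 5: the inequality $\langle\zeta,\cdot\rangle\ge0$ is valid on $\Delta$.* By (10), Lemma 1.2 applies. Let $u$ be the vector it provides. Applying (14) to the weights gives $u\in V_\zeta$. Applying it to the roots shows that $\mathfrak g_\alpha$ preserves $V_\zeta$ whenever $\langle\alpha,\xi\rangle\ge0$. Consequently
$$\mathfrak qu\subset\mathfrak nu+V_\zeta .$$

Suppose that some unit vector $w$ is orthogonal to $\mathfrak nu+V_\zeta$. By (14), $w$ is a sum of eigenvectors of $\xi$ with eigenvalues less than $-\gamma$. Hence $\langle w,\chi(\xi)w\rangle\le-\pi/8-1/4$.

For $E\in\mathfrak q$, inequality (4) gives
$$\langle w,Ev\rangle=\langle w,E(v-u)\rangle\le\tfrac14\|Ev\| .$$
So $z=\Pi w$ satisfies $\|z-w\|\le1/4$ and $\|z\|\le1$. It follows that
$$\langle z,\chi(\xi)z\rangle\le-\frac\pi8-\frac14+2\cdot\frac14\cdot\frac\pi4=-\frac14 ,$$
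which contradicts (12). Thus $\mathfrak nu+V_\zeta=V$, and Lemma 1.3 shows that $\langle\zeta,\cdot\rangle\ge0$ on $\Delta$.

*Step 6: conclusion.* Since $\mathscr F_Q\ne\emptyset$, there is $p^*\in Q\cap\Delta$. As $\zeta\in\mathcal N$, we have $\langle\zeta,p\rangle\ge\langle\zeta,p^*\rangle\ge0$. Decomposing $v$ into weight vectors, we obtain from (13) and (10) that
$$\langle\zeta,\mu(v)\rangle=\langle v,\zeta v\rangle\le\frac{\|\xi v\|^2}\gamma\le\frac{R(v_0)}\kappa .$$
Therefore
$$R(v)=\langle\xi-\zeta,\mu(v)-p\rangle+\langle\zeta,\mu(v)\rangle-\langle\zeta,p\rangle\le\frac12R(v)+\frac{R(v_0)}\kappa .$$
Since $\kappa\ge200$, the proposition follows. □

### 2.2. PROOF OF THEOREM 1.1

Start from $v_0=v$ and apply Proposition 2.1 repeatedly. This gives a sequence with
$$R(v_j)\le100^{-j}R(v),\qquad d(v_{j+1},Kv_j)\le10^{-j}\sqrt{4\kappa HR(v)} .$$
Because $K$ acts by isometries, for every $j$ we have
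$$d(v_j,Kv)\le\tfrac{10}9\sqrt{4\kappa HR(v)}\le\sqrt{5\kappa HR(v)} .$$
The sequence is bounded, and any cluster point lies in $\mathscr F_Q$ and obeys the same bound. Since $\mathscr F_Q$ is $K$-invariant, $d(v,\mathscr F_Q)^2\le5\kappa HR(v)$. Letting $H\downarrow H(Q)$ gives (2). □

**REMARK 2.1.** Feasibility was used only in Step 6, where it is enough that $Q$ meet the closed convex hull of $\Delta$. Taking $Q$ to be a point, we recover the known fact that $\Delta$ is closed and convex.

### 2.3. REAL DATA

Let $K=\prod_jU(n_j)$. Suppose that $V$ has an antiunitary involution $\sigma$ with $\sigma(kv)=\bar k\,\sigma(v)$, the bar denoting entrywise conjugation. Call $v$ *real* if $\sigma v=v$.

**PROPOSITION 2.2.** *In this situation, let $v$ be real and $\mathscr F_Q\neq\emptyset$. Then there is a real $v'\in\mathscr F_Q$ such that $d(v,Kv')^2$ is at most the right side of (2).*

*Proof.* The moment map sends real vectors to real symmetric tuples. In the definition of $R$ and in (8), restrict $v$ to real vectors and $p$ to real orthogonal conjugates of points of $Q$. Keep the penalty $\psi$ attached to the full orbit $Kv_0$.

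Both $\psi$ and $|\cdot|$ are invariant under complex conjugation, so $\nabla\psi(v)$ and $\xi$ are real. Step 1 therefore holds, with the diagonalization carried out by orthogonal matrices.

If $z\in W$ is real, then so are $\dot\mu$ and $Y$, and Step 2 gives (11) for real $z$. The involution $\sigma$ commutes with $\Pi$ and anticommutes with $T$ and $T'$. Hence $z_s$ is real when $z$ is, and (12) holds for real $z$.

In Step 5, the vector $u$ is real and the complex subspace $\mathfrak nu+V_\zeta$ is $\sigma$-invariant. So $w$, and with it $\Pi w$, can be chosen real. The remaining steps and the iteration are unchanged, and they produce a real cluster point. □

## 3. Hoffman-type estimates in some matrix eigenvalue constraints

In this section $|\cdot|$ is the sum of the trace norms. On $\mathfrak a$ it is the $\ell_1$ norm, and $|\cdot|_*$ is the $\ell_\infty$ norm. Matrices and tuples of matrices carry the Frobenius norm $\|\cdot\|$. We put
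$$C_N^{\mathbb C}=(500+20\log N)\,N,\qquad C_N^{\mathbb R}=9N\,C_N^{\mathbb C}.$$

### 3.1. CONSTRAINTS INVOLVING MATRICES ON THE ARCS OF A GRAPH

Consider a finite directed graph, with loops and multiple arcs allowed. Give each vertex $j$ a dimension $n_j$, and let $N=\sum_jn_j$. An arc $a$ with tail $t(a)$ and head $h(a)$ carries an $n_{h(a)}\times n_{t(a)}$ matrix $M_a$. Set
$$\mu_j(M)=\sum_{h(a)=j}M_aM_a^*-\sum_{t(a)=j}M_a^*M_a .$$

**THEOREM 3.1.** *Let $\mathbb F=\mathbb R$ or $\mathbb C$. Suppose that the system $\lambda(\mu_j(M))=p_j$ for all $j$ has a solution. Then for every $M$ with entries in $\mathbb F$ there is a solution $M'$ with entries in $\mathbb F$ such that*
$$\|M-M'\|^2\le C_N^{\mathbb F}\sum_j\|\lambda(\mu_j(M))-p_j\|_1 . \tag{15}$$

*Proof.* The tuple $(\mu_j)$ is the moment map of the action $M_a\mapsto k_{h(a)}M_ak_{t(a)}^{-1}$ of $\prod_jU(n_j)$. All elements of $\Omega$ have the form $e_r-e_s\in\mathbb R^N$. So $\nu\le N^2$, and the inequalities in (1) read $\zeta_r-\zeta_s\le\beta_{rs}$.

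Suppose that $\xi$ violates these inequalities by at most $\rho$. Let $\ell(r,s)$ be the length of a shortest path from $r$ to $s$ for the arc lengths $\beta_{rs}\ge0$, with $\ell(r,r)=0$. The vector $\zeta_r=\min_s(\ell(r,s)+\xi_s)$ is feasible. Since a shortest path needs at most $N-1$ arcs,
$$\xi_r-(N-1)\rho\le\zeta_r\le\xi_r .$$
Adding $(N-1)\rho/2$ to every coordinate shows that $H_0\le(N-1)/2$. The complex case now follows from Theorem 1.1.

Let $M$ be real, and let $\delta^2$ be the right side of (15) for $\mathbb F=\mathbb C$. Proposition 2.2 gives a real solution $M'$ and $k\in K$ with $\|M-kM'\|\le\delta$. Every unitary matrix is a product $O_1DO_2$, with $O_1,O_2$ real orthogonal and $D$ diagonal unitary. After orthogonal changes of bases, we may thus assume that $k=\mathrm{Diag}(e^{i\theta_1},\dots,e^{i\theta_N})$.

An entry $x$ of $M'$ of weight $e_r-e_s$ is multiplied by $e^{i(\theta_r-\theta_s)}$. Taking imaginary parts and summing over all entries gives
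$$\sum x^2\sin^2(\theta_r-\theta_s)\le\delta^2 . \tag{16}$$

We round $k$ to a sign matrix by a weighted variant of the random hyperplane method of [8]. The points $\theta_r$ divide the circle $\mathbb R/\pi\mathbb Z$ into at most $N$ gaps, whose squared lengths sum to at least $\pi^2/N$. Cut the circle in a random gap, chosen with probability proportional to its squared length. Write $\theta_r=\theta_r'+\pi m_r$, with $m_r\in\mathbb Z$ and all $\theta'_r$ in an interval of length $\pi$ that starts at the cut. Put $S=\mathrm{Diag}((-1)^{m_r})$.

Let $d_{rs}\le\pi/2$ be the distance from $\theta_r$ to $\theta_s$ on this circle. A fixed shortest arc between them is cut with probability at most $Nd_{rs}^2/\pi^2$. If it is not cut, then $|\theta_r'-\theta_s'|=d_{rs}$. Hence
$$\mathbb E\,\big|e^{i(\theta_r-\theta_s)}-(-1)^{m_r-m_s}\big|^2\le\Big(1+\frac{4N}{\pi^2}\Big)d_{rs}^2\le(N+3)\sin^2(\theta_r-\theta_s).$$
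By (16), some choice of $S$ satisfies $\|kM'-SM'\|^2\le(N+3)\delta^2$. Then $SM'$ is a real solution, and
$$\|M-SM'\|\le(1+\sqrt{N+3})\,\delta\le3\sqrt N\,\delta . \qquad □$$

**EXAMPLE 3.1.** Take the path $1\to2\to\dots\to N$, with $N\ge2$, all $n_j=1$ and $p=e_N-e_1$. The solutions are the tuples with $|M_a|=1$ on every arc. At $M=0$ the squared distance is $N-1$ and the residual is $2$, so their ratio is $(N-1)/2\ge H_0$. Thus the factor $1000+20\log\nu$ in (2) cannot be replaced by a number less than $1$, and the order of $C_N^{\mathbb C}$ is optimal up to the logarithm.

### 3.2. CONSTRAINTS INVOLVING THE EIGENVALUES OF A SUM

Let $\mathscr S_n(\mathbb F)$ be the space of real symmetric or complex Hermitian $n\times n$ matrices. For $X=(X_1,\dots,X_k)\in\mathscr S_n(\mathbb F)^k$, put
$$\boldsymbol\lambda(X)=\big(\lambda(X_1+\dots+X_k),\lambda(X_1),\dots,\lambda(X_k)\big).$$
The range $\mathscr H$ of this map is the *Horn cone*. It is a polyhedral cone, the same for both fields; see the survey [7]. The next result says that a tuple whose spectra are close to an admissible list is close to a tuple that realizes the list exactly.

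**THEOREM 3.2.** *Let $p=(p_0,\dots,p_k)\in\mathscr H$ and $X\in\mathscr S_n(\mathbb F)^k$. Suppose that, for each $j\ge1$, some interval of length $L$ contains the eigenvalues of $X_j$ and the entries of $p_j$. Then there is $Y\in\mathscr S_n(\mathbb F)^k$ with $\boldsymbol\lambda(Y)=p$ and*
$$\|X-Y\|^2\le4\,C^{\mathbb F}_{(k+1)n}\,L\,\|\boldsymbol\lambda(X)-p\|_1 . \tag{17}$$
*For $k\ge3$ and odd $n\ge3$, the coefficient $4C^{\mathbb F}_{(k+1)n}$ cannot be replaced by a number less than $n/24$.*

*Proof.* After adding multiples of the identity, we may assume that all the intervals are $[0,L]$. Consider the graph with arcs $j\to0$ for $1\le j\le k$, and with all dimensions equal to $n$. Then $\mu_0=\sum_jM_jM_j^*$ and $\mu_j=-M_j^*M_j$.

Prescribe the spectrum $p_0$ for $\mu_0$ and the spectrum $p_j$ for $-\mu_j$. This system is solvable because $p\in\mathscr H$. Apply Theorem 3.1 to $M_j=X_j^{1/2}$, and set $Y_j=M_j'M_j'^*$. The operator norms of $M_j$ and $M_j'$ are at most $\sqrt L$. Hence $\|X_j-Y_j\|\le2\sqrt L\,\|M_j-M_j'\|$, which gives (17).

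For the lower bound it suffices to take $k=3$, since further summands may be set to zero. We use the quadruples of projections with scalar sum studied by Kruglyak, Rabanovich and Samoilenko [13]. Let $\tau=2+2/n$. Choose $p$ so that $\boldsymbol\lambda(Y)=p$ means that
$$Y_1,\quad Y_2,\quad Y_3\quad\text{and}\quad Y_4:=\tau I-Y_1-Y_2-Y_3$$
are orthogonal projections of rank $(n+1)/2$.

This system is solvable. For $0\le c\le1$, the matrix $\mathrm{Diag}(1+c,1-c)$ is a sum of two real rank-one projections. So $D=\mathrm{Diag}(2/n,4/n,\dots,2)$ is a sum of two projections of rank $(n+1)/2$. The same holds for $\tau I-D$, which has the same spectrum.

Conversely, $Y_1+Y_2$ has this spectrum in every solution. The matrices $Y_1+Y_2-I$ and $Y_1-Y_2$ anticommute, and their squares add up to $I$. Hence the part of the spectrum of $Y_1+Y_2$ in $(0,2)$ is symmetric about $1$, and likewise for $Y_3+Y_4$. By their ranks, both sums have the eigenvalue $2$. If both have an eigenvalue $x\in(2/n,2]$, then both have $\tau-x\in(0,2)$, and so both have $x-2/n$. This proves the assertion.

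Now let $X_1=X_3$ be a projection of rank $(n+1)/2$, and let $X_2=I-X_1$. Then $L=1$ is admissible and $\|\boldsymbol\lambda(X)-p\|_1=4-4/n$. On the other hand, every solution satisfies
$$\|X-Y\|^2\ge\frac12\|Y_1+Y_2-I\|^2=\frac12\sum_{m=1}^n\Big(\frac{2m}n-1\Big)^2\ge\frac n6 . \qquad □$$

We deduce a global estimate for arbitrary linear inequalities between these eigenvalues. It covers upper and lower bounds on the functions $f_m$, on individual eigenvalues, and on spectral gaps.

**COROLLARY 3.1.** *Fix $n$, $k$ and a real matrix $A$ with $(k+1)n$ columns. There is a constant $c$ with the following property. Whenever $\mathscr F_b=\{Y\in\mathscr S_n(\mathbb F)^k:A\boldsymbol\lambda(Y)\le b\}$ is nonempty,*
$$d(X,\mathscr F_b)\le c\big(\rho+\sqrt{\rho\,\|X\|}\big)\quad\text{for all }X\in\mathscr S_n(\mathbb F)^k,$$
*where $\rho=\|(A\boldsymbol\lambda(X)-b)^+\|$.*

*Proof.* The cone $\mathscr H$ is polyhedral and contains $\boldsymbol\lambda(X)$. Hoffman's theorem therefore gives $p\in\mathscr H$ with $Ap\le b$ and $\|\boldsymbol\lambda(X)-p\|_1\le c'\rho$, where $c'$ does not depend on $b$ or $X$. Apply Theorem 3.2 with $L=2\|X\|+2c'\rho$. □

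**REMARK 3.1.** The square root cannot be removed, even on bounded sets. Let $X_1,X_2\in\mathscr S_2(\mathbb R)$ be the projections onto two lines at a small angle $t$. Prescribe $p_1=p_2=(1,0)$ and $p_0=(2,0)$. The $\ell_1$ residual is $2(1-\cos t)\le t^2$. Every solution has $Y_1=Y_2$, so the distance is at least $|\sin t|$.

### 3.3. CONSTRAINTS INVOLVING THE MARGINALS OF A TENSOR

Let $V=\mathbb C^{n_1}\otimes\dots\otimes\mathbb C^{n_k}$ with $k\ge2$, and let $N=\sum_jn_j$. The $j$-th *marginal* $\mu_j(v)$ is the partial trace of $vv^*$ over all the other factors. The quantum marginal problem asks which spectra these matrices can have.

**THEOREM 3.3.** *Suppose that $p_1,\dots,p_k$ are the spectra of the marginals of some tensor in $V$. Then for every $v\in V$ there is $v'\in V$ with exactly these marginal spectra and*
$$\|v-v'\|^2\le\big(1000+20\log\dim V\big)\,N\,k^{N/2}\sum_{j=1}^k\|\lambda(\mu_j(v))-p_j\|_1 .$$

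*Proof.* The marginals form the moment map of $\prod_jU(n_j)$, and $\nu=\dim V$. By Theorem 1.1, it suffices to show that $H_0\le Nk^{N/2}$.

By linear programming duality and Carathéodory's theorem, the left side of (1), with $\mathcal N=\mathfrak a$, equals $\sum c_\omega(\langle\omega,\xi\rangle-\beta_\omega)$. Here $c\ge0$ is supported on linearly independent elements of $\Omega$, and $\|\sum c_\omega\omega\|_1\le1$.

The elements of $\Omega$ are integer vectors of Euclidean length at most $\sqrt k$. Cramer's rule and Hadamard's inequality give $c_\omega\le k^{N/2}$, and at most $N$ of the $c_\omega$ are nonzero. □

**REMARK 3.2.** We do not claim that the constant in Theorem 3.3 is optimal, although weight systems of tensors are known to be exponentially ill-conditioned for $k\ge3$ [6]. We also do not know whether the logarithm in (2), or the extra factor $N$ in $C_N^{\mathbb R}$, is necessary.
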